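# How Robust Can Message Passing Be? An Exact Formula for Large-Degree Block Models, and When the Cheapest Attack Increases Homophily

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much accuracy the best message-passing graph neural network (GNN) retains when an attacker edits a given fraction of the edges and the network is then retrained. The setting is a contextual block model with finitely many node types and large average degree. The attacker knows the graph, the features and the labels. At all but countably many budgets, the answer is given by a variational formula involving only two random nodes. No depth or width improves on it, and networks of bounded size with separate ego- and neighbor-aggregators approach it.

For two balanced classes with sufficiently weak symmetric binary features, the optimal accuracy drops discontinuously, at an explicit budget, to that of a classifier that ignores the graph. On homophilous graphs, every nearly cheapest attack causing this collapse consists almost entirely of edits that *increase* homophily. For two balanced classes we also find the exact feature strength at which such edits become harmless. For symmetric models with any number of classes, robustness depends on the homophily ratio only through its distance from chance, up to a factor of four in the budget.

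## 1 Introduction

Small changes to a graph can sharply reduce the accuracy of a GNN [2, 3]. Zhu et al. [1] connected this weakness to heterophily. They analyzed single perturbations against a linear GNN whose node features determine the labels. They proved that effective attacks on homophilous graphs lower the homophily, and that weighting the ego-embedding separately softens these attacks. In their experiments this design improved robustness. Even so, a multilayer perceptron (MLP) that ignores the graph beat every tested GNN under targeted poisoning on two datasets.

These findings raise questions that no analysis of a single architecture can settle. How much accuracy can the *best* GNN keep against the *best* attack? When is it impossible to beat the MLP? Is the separate-aggregator design enough? Does the best attack still add heterophily once the defender can adapt?

We answer these questions for untargeted poison attacks on block models of large degree. Our contributions are:

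- **Exact Formula:** For any finite set of node types and any connection matrix, we characterize the optimal accuracy of message passing against all attacks with a given global budget (§3.1). The optimal attacker discloses some information about each node and then makes the graph useless for learning more.
- **An Optimal Design:** For every tolerance, a fixed finite family of networks with separate ego- and neighbor-aggregators attains the formula within that tolerance. A bounded number of validation labels, sampled after the attack, selects the right member (§3.2).
- **The Role of Heterophily:** With two balanced classes and weak symmetric binary features, the cheapest attack that defeats all GNNs on a homophilous graph increases homophily (§5.1). With two balanced classes, purely homophilous attacks either erase the entire benefit of the graph or do asymptotically no harm, according to a sharp condition on the features (§5.2). In symmetric models, homophilous and heterophilous graphs equally far from chance are equally robust, up to a factor of four in the budget (§5.3).

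For example, take two balanced classes, homophily ratio $0.7$, and a binary feature that is correct $60\%$ of the time in each class. In the large-degree limit, a GNN keeps at least $90\%$ accuracy under any budget below $6.4\%$ of the edges. Under any larger budget, an attacker can hold every message-passing GNN to $60\%$. That attack raises the homophily ratio to $0.732$.

## 2 Notation and Preliminaries

**Block model.** Let $\mathcal T$ be a set of $J$ node types, and let $P$ be a distribution on $\mathcal T$ with full support. A type $t$ determines a label $y(t)$ and a feature $x(t)$. Let $H\ge0$ be a symmetric matrix on types with $\mathbb E H(t,t')=1$. Primes denote independent copies.

The $n$ nodes $v\in\mathcal V$ receive independent types $t_v\sim P$. The clean graph $G$ contains each edge $uv$ independently with probability $dH(t_u,t_v)/n$, so it has about $nd/2$ edges. Types can encode degree classes and feature-dependent connections. Training labels that are fed to a network count as features.

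We fix $d\ge1$ and let $n\to\infty$. "With high probability" (w.h.p.) and $o(1)$ refer to this limit. The homophily ratio is $h=\mathbb E[H(t,t')\mathbf 1\{y=y'\}]$. The best accuracy obtainable from a node's own feature is
$$\mathrm{acc}_{\rm MLP}=\sum_x\max_y P(y,x).$$

**Structural attacks.** An attack is any simple graph $G'$ on $\mathcal V$. It may depend on $G$ and on all types. Features are unchanged.

**Definition 1 (Homophilous and heterophilous edits).** An edit is *homophilous* if it adds an edge between equal labels or deletes an edge between different labels. All other edits are *heterophilous*. We write $c_+(G')$ and $c_-(G')$ for the numbers of homophilous and heterophilous edits, divided by $nd/2$. The cost of the attack is $c=c_++c_-$.

**Graph neural networks.** A message-passing network starts from $r_v^{(0)}=x_v$. Each layer applies an arbitrary function, shared by all nodes, to three inputs: the node's state, the multiset of its neighbors' states, and optionally the multiset of all states (a global readout). An *$L$-local rule* is any function of the isomorphism class of the rooted radius-$L$ neighborhood with its features. Local rules include multi-hop and subgraph architectures.

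Let $\mathrm{Acc}_{\rm MP}(G')$ be the largest fraction of nodes that a message-passing network of any depth classifies correctly on $G'$. Define $\mathrm{Acc}_L(G')$ likewise for $L$-local rules. Both maxima are taken with knowledge of $G'$ and all labels. Upper bounds on them therefore apply to every training procedure. Our lower bounds use a fixed finite family of networks, so they do not rely on memorization.

## 3 Relation between Structural Attacks & Message Passing

### 3.1 What Can an Attacker Hide from Every GNN?

Suppose that a network has learned a summary $z_v$ of each node. Another layer can teach it more only if the summaries of a node's neighbors depend on something that $z_v$ does not already say. An attacker can try to remove this dependence.

**Definition 2 (Blinding scheme).** A *blinding scheme* $S=(z,K)$ has two parts:

- a finite-valued random variable $z$, jointly distributed with $t\sim P$, such that $x(t)$ is a function of $z$;
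- a symmetric kernel $K((t,z),(t',z'))\ge0$ such that
$$\mathbb E[K\mid t,z,z']=k(z,z')\quad\text{does not depend on }t.\tag{1}$$

Let $\varsigma=1$ if $y=y'$ and $\varsigma=-1$ otherwise. The costs and accuracy of the scheme are
$$c_\pm(S)=\mathbb E\big[(\varsigma(K-H))_\pm\big],\qquad c(S)=\mathbb E|K-H|,\qquad \mathrm{acc}(S)=\sum_z\max_yP(y,z),$$
where $a_\pm=\max(\pm a,0)$.

Now define
$$\boxed{R(\varepsilon)=\inf\{\mathrm{acc}(S):c(S)\le\varepsilon\}.}\tag{2}$$

Full disclosure ($z=t$, $K=H$) is free and has accuracy $1$. Disclosing only the feature ($z=x$) gives accuracy $\mathrm{acc}_{\rm MLP}$. For a fixed $z$, the cheapest $K$ solves a linear program. The function $R$ is nonincreasing, so it has at most countably many discontinuities.

**Theorem 1.** *Let $\varepsilon>0$ be a continuity point of $R$, and let $\delta>0$. For all sufficiently large $d$, w.h.p.*
$$\Big|\min_{c(G')\le\varepsilon}\mathrm{Acc}_{\rm MP}(G')-R(\varepsilon)\Big|\le\delta .$$
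*The same holds for $\mathrm{Acc}_L$, for every fixed $L$ above a constant that depends only on the model, $\varepsilon$ and $\delta$.*

All proofs are in App. A. Theorem 1 follows from two statements that also track each kind of edit separately. The first turns schemes into attacks.

**Theorem 2.** *Let $S$ be a blinding scheme.*

1. ***(Local rules, every degree)*** *For every $d\ge1$ there is a randomized attack with $c_\pm(G')=c_\pm(S)+o(1)$ and $\mathrm{Acc}_L(G')\le\mathrm{acc}(S)+o(1)$ w.h.p., for every fixed $L$. If $c_-(S)=0$, it makes no heterophilous edit.*
2. ***(Message passing, every depth)*** *For large $d$ there is an attack with $c_\pm(G')\le c_\pm(S)+O(d^{-1/2})$ and $\mathrm{Acc}_{\rm MP}(G')\le\mathrm{acc}(S)+O(d^{-1/2})$ w.h.p. The implied constants depend only on the model and $S$.*

### 3.2 Attaining the Limit with Separate Aggregators

An attacker need not follow a scheme. It can create hubs, correlate its edits, or exploit accidental structure in $G$. The converse shows that none of this helps when $d$ is large.

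**The design.** Each node holds a state $z_v$ from a finite set. After discarding the edges at nodes of very high degree, a layer computes
$$T_v=\frac1d\sum_{u\in N(v)}w(z_v,z_u),\qquad z_v\leftarrow\big(x_v,\ \varphi(z_v,\mathbf 1\{T_v\ge\tau\})\big).\tag{3}$$
Here $w$ is a table of signs, $\tau$ is a threshold and $\varphi$ is a lookup table. This is an instance of the design in [1, Eq. (1)]. One aggregator sums the one-hot states of the neighbors. The other carries the ego state and a skip connection to the feature.

**Theorem 3.** *Fix the model, $b>0$ and $\eta\in(0,1)$. There are a number $d_0=\mathrm{poly}(1/\eta)$ and a finite family $\mathcal F$ of networks of the form (3), with depth $O(\eta^{-4})$ and $\log|\mathcal F|=\mathrm{poly}(1/\eta)$, for which the following holds w.h.p. whenever $d\ge d_0$.*

*For every attack $G'$ with $c(G')\le b$, there are a network $f\in\mathcal F$ and a blinding scheme $S$ such that*
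$$c_\pm(S)\le c_\pm(G')+\eta,\qquad\text{and}\qquad f\text{ has accuracy at least }\mathrm{acc}(S)-\eta\text{ on }G'.$$
*The constants depend on the model and $b$. The degrees of the polynomials depend on $J$.*

**Intuition.** If the current states are far from satisfying (1) on the attacked graph, the violation is itself a signal. One more layer can use it to reduce a squared prediction error. This can happen only a bounded number of times. When it stops, the states and the attacked graph together describe a blinding scheme, and the attacker has paid for it.

**Selecting the network.** Sample $O(\eta^{-2}\log(|\mathcal F|/\beta))$ validation nodes uniformly after the attack, and pick the network that does best on them. By Hoeffding's inequality, this loses at most a further $\eta$ with probability $1-\beta$. The sample size is independent of $n$ and $d$.

## 4 Related Work

**Attacks and heterophily.** The closest work is [1]. Its Theorem 1 concerns one perturbation against a fixed network, made through a correctly classified "gambit" node. Our results do not contradict that theorem. They show that its conclusion can reverse for optimal untargeted attacks with noisy features. Liu et al. [4] explain why gradient attacks favor inter-class edges. They and Chen et al. [5] limit the change in homophily in order to make attacks harder to notice. In §5.1, no such constraint is imposed, and increasing homophily is simply cheapest.

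**Limits of defenses.** Mujkanovic et al. [6] show empirically that adaptive attacks defeat many defenses. Gosch et al. study semantics-preserving attacks in block models [7] and certify GNNs against poisoning [8]. Dongmo and Fokam Ninyim [9] give a budget sufficient to remove the benefit of the graph in a multi-relational detection model. We know of no earlier matching bounds over all attacks and all message-passing networks.

**Block models.** Local algorithms fail on symmetric block models without side information [10] and can be optimal with it [11]. Condition (1) is a conditional form of the familiar requirement that all classes have equal expected degree [12]. Homophilous edits are the monotone changes of Feige and Kilian [13]. Moitra, Perry and Wein [14] showed that these changes shift the recovery threshold, while semidefinite programming still succeeds at large signal-to-noise ratio. Our attacks defeat local rules at arbitrarily large signal-to-noise ratio. Hopkins et al. [15] approach the optimal uncorrupted accuracy under a sufficiently small constant fraction of edits, using a global initialization.

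**Tools.** The link between message passing and color refinement is from [16, 17]. Our potential argument follows the pattern of weak regularity [18] and multicalibration [19]. The rounding procedure in Lemma 2 is from [20]. Optimizing over what to disclose is reminiscent of Bayesian persuasion [21].

## 5 Evaluating the Formula

We apply Theorems 1–3 to three questions. (Q1) Is the cheapest attack heterophilous? (Q2) When are homophilous edits harmless? (Q3) Are heterophilous graphs less robust?

In this section, types are pairs $(y,x)$ and there are $q$ equally likely classes. The matrix $H$ equals $qh$ for equal labels and $q(1-h)/(q-1)$ otherwise.

### 5.1 (Q1) With Weak Binary Features, the Cheapest Attack Is Homophilous

Let $y,x\in\{\pm1\}$, with $x=y$ with probability $(1+s)/2$ in each class. Then $\mathrm{acc}_{\rm MLP}=(1+s)/2$ and $H=1+\theta yy'$, where $\theta=2h-1$.

**Theorem 4.** *Suppose that $0<\theta<1$, $0<s<\frac12$ and $s\le\frac{1-\theta}{1+3\theta}$. Put $\varepsilon_*=\theta s(1-s)$. Then*
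$$R(\varepsilon)\ge1-\tfrac s2\quad\text{for }\varepsilon<\varepsilon_*,\qquad R(\varepsilon)=\tfrac{1+s}2\quad\text{for }\varepsilon\ge\varepsilon_*.$$

1. ***(Collapse)*** *There is a scheme with $c_+=\varepsilon_*$, $c_-=0$ and accuracy $\mathrm{acc}_{\rm MLP}$. It changes $H$ only between two nodes that the MLP misclassifies.*
2. ***(Necessity of homophilous edits)*** *Let $\delta>0$ and let $d$ be sufficiently large. W.h.p., every attack with $\mathrm{Acc}_{\rm MP}(G')\le1-\frac s2-\delta$ satisfies*
$$c_+(G')+\Big(1-\frac{s^2}6\Big)c_-(G')\ge\varepsilon_*-\delta .$$
*In particular, if its cost is at most $\varepsilon_*+\delta$, then $c_-(G')\le12\delta/s^2$. The same holds for $\mathrm{Acc}_L$ with $L$ a sufficiently large constant.*
3. ***(Evasion)*** *Let $\varepsilon<\varepsilon_*$ and $d\ge C(\varepsilon_*-\varepsilon)^{-2}$, where $C$ is an absolute constant. One fixed network, with mean readouts and randomized output, w.h.p. has expected accuracy at least $1-\frac s2$ under every attack of cost at most $\varepsilon$.*

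**Intuition.** A GNN corrects a misleading feature by noticing that the neighbors' features disagree with it. The attack joins misclassified nodes of the same class, so that they confirm each other's misleading features. It also separates misclassified nodes of different classes. Both steps raise the homophily of the labels and of the features. In the terminology of [1], the attack uses exactly the incorrectly classified gambit nodes.

**The collapse is specific to message passing.** Let $A'$ be the adjacency matrix of $G'$, and let $\hat\sigma$ maximize $\sigma^\top A'\sigma/(nd)-(\frac1n\sum_v\sigma_v)^2$ over $\sigma\in\{\pm1\}^n$. A standard argument, included in App. A, shows that w.h.p., under every attack of cost $\varepsilon$,
$$\Big(\frac1n\sum_v y_v\hat\sigma_v\Big)^2\ge1-\frac{2\varepsilon+O(d^{-1/2})}{\theta}.\tag{4}$$
Validation labels determine the sign of $\hat\sigma$. Take $\varepsilon=2\varepsilon_*$, let $d\to\infty$ and then let $s\to0$. The budget tends to zero and the best GNN tends to chance, while this global method tends to perfect accuracy.

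### 5.2 (Q2) A Sharp Condition on the Features

For arbitrary finite features, let
$$\Lambda=\max_{y,x,x'}\frac{P(y\mid x)}{P(y\mid x')},$$
with $\Lambda=\infty$ if some posterior probability is zero.

**Theorem 5.** *Let $q=2$ and $\frac12<h<1$.*

1. ***(Weak features)*** *If $\Lambda\le\frac h{2h-1}$, there is a scheme with $c_-=0$ and accuracy $\mathrm{acc}_{\rm MLP}$. Hence, at every degree, homophilous edits alone reduce all local rules to the accuracy of the MLP.*
2. ***(Strong features)*** *If $\Lambda>\frac h{2h-1}$, fix any $b,\delta>0$. There is a finite family of networks of the form (3) such that, for all sufficiently large $d$, w.h.p. every purely homophilous attack of cost at most $b$ leaves some member with accuracy at least $1-\delta$.*

The noise-free features of [1] have $\Lambda=\infty$. For two balanced classes and large degree, Theorem 5 identifies exactly how much feature noise is compatible with the principle that an effective attack must make heterophilous edits.

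### 5.3 (Q3) Distance from Chance Governs Robustness

Fix any $q\ge2$ and any finite feature distribution, and write $R_h$ for the function (2).

**Theorem 6.** *Let $h,h'\in[0,1]$ with $h\ne1/q$. For every $\varepsilon\ge0$,*
$$R_{h'}\Big(4\,\frac{|h'-1/q|}{|h-1/q|}\,\varepsilon\Big)\le R_h(\varepsilon).$$

Measure budgets in units of $|h-1/q|$. Applying the theorem in both directions shows that the curves for all $h\ne1/q$ then agree up to a factor of four in the budget. The disadvantage of heterophily is its limited range: $|h-1/q|$ is at most $1/q$ below chance, but reaches $1-1/q$ above it.

## 6 Conclusion

On large-degree block models, the contest between all structural attacks and all message-passing networks reduces to the formula (2). The separate-aggregator design of [1] suffices to attain it. The link between effective attacks and heterophily depends on the features, and for two classes with weak binary features it reverses.

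Our results assume finitely many types, a global budget, and an attacker who knows the labels and all network inputs. The degree bound in Theorem 3 is far above the degrees of common benchmarks. The exact accuracy at a fixed degree remains open, as does the general formula without retraining.

## References

[1] J. Zhu, J. Jin, D. Loveland, M. T. Schaub, D. Koutra. How does heterophily impact the robustness of graph neural networks? Theoretical connections and practical implications. KDD 2022.

[2] D. Zügner, A. Akbarnejad, S. Günnemann. Adversarial attacks on neural networks for graph data. KDD 2018.

[3] D. Zügner, S. Günnemann. Adversarial attacks on graph neural networks via meta learning. ICLR 2019.

[4] Z. Liu, G. Wang, Y. Luo, S. Z. Li. What does the gradient tell when attacking the graph structure. arXiv:2208.12815.

[5] Y. Chen et al. Understanding and improving graph injection attack by promoting unnoticeability. ICLR 2022.

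[6] F. Mujkanovic, S. Geisler, S. Günnemann, A. Bojchevski. Are defenses for graph neural networks robust? NeurIPS 2022.

[7] L. Gosch, D. Sturm, S. Geisler, S. Günnemann. Revisiting robustness in graph machine learning. ICLR 2023.

[8] L. Gosch, X. Chen, Y. Scholten, S. Günnemann. Certifying graph neural networks against label and structure poisoning. arXiv:2611.03350.

[9] V. Dongmo, A. M. Fokam Ninyim. When is a relation worth trusting? Manipulation costs, exposure, and the trust trap in multi-relational graph learning. arXiv:2610.37239.

[10] V. Kanade, E. Mossel, T. Schramm. Global and local information in clustering labeled block models. arXiv:1404.6325.

[11] E. Mossel, J. Xu. Local algorithms for block models with side information. ITCS 2016.

[12] A. Decelle, F. Krzakala, C. Moore, L. Zdeborová. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. Phys. Rev. E, 2011.

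[13] U. Feige, J. Kilian. Heuristics for semirandom graph problems. JCSS, 2001.

[14] A. Moitra, W. Perry, A. S. Wein. How robust are reconstruction thresholds for community detection? STOC 2016.

[15] S. B. Hopkins, Y. Hua, S. Mohanty, A. Rajaraman, D. Steurer. Optimal robust community detection. arXiv:2611.25157.

[16] C. Morris et al. Weisfeiler and Leman go neural: Higher-order graph neural networks. AAAI 2019.

[17] K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR 2019.

[18] A. Frieze, R. Kannan. Quick approximation to matrices and applications. Combinatorica, 1999.

[19] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. ICML 2018.

[20] J. Altschuler, J. Weed, P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. NeurIPS 2017.

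[21] E. Kamenica, M. Gentzkow. Bayesian persuasion. American Economic Review, 2011.

[22] R. van der Hofstad. *Random Graphs and Complex Networks*, Vol. 2, Ch. 3. Cambridge University Press, 2024.

## A Proofs and Discussions of Theorems

For a graph $F$ and sets $A,B\subseteq\mathcal V$, put
$$e_F(A,B)=\frac{|\{(u,v)\in A\times B:uv\in F\}|}{nd},\qquad \bar e(A,B)=\frac1{n^2}\sum_{u\in A,\,v\in B}H(t_u,t_v).$$
Let $\bar H=\max H$. The norm $\|\cdot\|_1$ is entrywise. We begin with two standard lemmas.

**Lemma 1.** *There is a constant $C_0=C_0(\bar H)$ such that w.h.p. $|e_G(A,B)-\bar e(A,B)|\le\rho:=C_0/\sqrt d$ for all $A,B$.*

*Proof.* Condition on the types. Then $nd\,e_G(A,B)$ is a sum of independent variables in $[0,2]$, with mean $nd\,\bar e(A,B)+O(d)$ and variance at most $2nd\bar H$. By Bernstein's inequality, it deviates from its mean by more than $Cn\sqrt d$ with probability at most $2\exp(-nC^2/(4\bar H+2C))$. For large $C$, a union bound over the $4^n$ pairs of sets finishes the proof. ∎

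**Lemma 2.** *Let $\Gamma\ge0$ be a matrix, and let $\alpha,\beta\ge0$ be vectors, all three with the same total mass. There is a matrix $\tilde\Gamma\ge0$ with row sums $\alpha$, column sums $\beta$, and*
$$\|\tilde\Gamma-\Gamma\|_1\le\|\Gamma\mathbf 1-\alpha\|_1+\|\Gamma^\top\mathbf 1-\beta\|_1 .$$

*Proof.* Scale down each overfull row to its target, and then each overfull column. The removed mass $\mu$ is at most $\|(\Gamma\mathbf 1-\alpha)_+\|_1+\|(\Gamma^\top\mathbf 1-\beta)_+\|_1$. This is half of the claimed bound, because the totals agree. The remaining row and column deficits are nonnegative vectors of mass $\mu$. If $\mu>0$, add their outer product divided by $\mu$. ∎

### Proof for Thm. 2

**Sampling the attack.** Draw $z_v$ given $t_v$ independently for each node. Represent $G$ by independent uniform variables $U_{uv}$, with $uv\in G$ exactly when $U_{uv}\le dH/n$. The attacker samples these variables conditionally on $G$. It puts $uv\in G'$ exactly when $U_{uv}\le dK/n$.

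Then $G'$ is a block model with types $(t,z)$ and kernel $K$. The law of large numbers gives $c_\pm(G')=c_\pm(S)+o(1)$. If $c_-(S)=0$, then $\varsigma(K-H)\ge0$ on all pairs of positive probability, so no heterophilous edit occurs.

**Local rules.** We use local convergence of finite-type block models [22]. For fixed $L$, the empirical law of the rooted, type-marked $L$-neighborhoods converges in probability to the law of the first $L$ generations of a branching process. Its root has law $P(t,z)$. A node of type $i$ has independently $\mathrm{Poisson}(dP(j)K(i,j))$ children of each type $j$. There are countably many marked neighborhoods, so the convergence also holds in total variation.

Erase the marks $t$ from this tree and keep the marks $z$. We claim that the law of the result, given the root's $(t,z)$, depends only on $z$. This is clear for $L=0$. For the induction step, (1) shows that the numbers of children with the various marks $z'$ are independent $\mathrm{Poisson}(dP(z')k(z,z'))$ variables. Given the children's full types, their subtrees are independent, and by induction their laws depend only on $z'$. This proves the claim.

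Consequently, the root label given the $z$-marked tree has law $P(y\mid z)$. Features are functions of $z$, so no local rule has accuracy above $\mathrm{acc}(S)$ on the tree. Convergence in total variation transfers this bound to all $L$-local rules simultaneously. This proves part 1.

**Making degrees exact.** For part 2 we edit $G'$ further. Let $\mathcal V_z=\{v:z_v=z\}$, and set
$$M=\lfloor\sqrt d\rfloor,\qquad m_z=\lceil MP(z)\rceil-1,\qquad N=2\lfloor n/(2M)\rfloor .$$
For large $d$ we have $1\le m_z<MP(z)$. So w.h.p. we can let $\mathcal U_z$ be the first $m_zN$ nodes of $\mathcal V_z$. The set $\mathcal U_\circ$ of remaining nodes has size $O(n/\sqrt d)$.

We will give every node of $\mathcal U_z$ exactly
$$D_{zz'}=m_{z'}\lfloor dk(z,z')/M\rfloor$$
neighbors in $\mathcal U_{z'}$. Since $k(z,z')=\mathbb E[K\mid z,z']$ is symmetric, $|\mathcal U_z|D_{zz'}=|\mathcal U_{z'}|D_{z'z}$. This number is even.

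Condition on the marks. W.h.p. the type proportions in each $\mathcal U_{z'}$ are $P(\cdot\mid z')+o(1)$. By (1), the degree of $v\in\mathcal U_z$ into $\mathcal U_{z'}$ then has mean $D_{zz'}+O(\sqrt d)$ and variance $O(d)$. The sum of all absolute deviations from the targets therefore has mean $O(n\sqrt d)$. One edge changes this sum by at most $2$, so its variance is $O(nd)$ by the Efron–Stein inequality. Hence the sum is $O(n\sqrt d)$ w.h.p. The same bound holds for the number of edges meeting $\mathcal U_\circ$.

Delete all edges meeting $\mathcal U_\circ$. Then delete edges responsible for excess degrees until no target is exceeded. This takes $O(n\sqrt d)$ edits and leaves a total deficit of $O(n\sqrt d)$.

Consider a block $(z,z')$ with a deficit. Its two sides have equal deficits if $z\ne z'$, and its deficit is even if $z=z'$. So there are deficient nodes $u\in\mathcal U_z$ and $u'\in\mathcal U_{z'}$, where we allow $u=u'$ if that node lacks two edges. There are two cases.

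- If some such pair is distinct and nonadjacent, join it.
- Otherwise, only $O(d)$ nodes of the block are deficient. The block then has $\Omega(n)$ edges and maximum degree $O(d)$. Choose an edge $ww'$, with $w\in\mathcal U_z$ and $w'\in\mathcal U_{z'}$, whose ends are neither equal nor adjacent to $u,u'$. Replace it by $uw'$ and $wu'$.

Each step lowers the deficit by two using at most three edits. All targets are thus reached at additional cost $O(d^{-1/2})$.

**Message passing.** Partition the nodes into the sets $\mathcal U_z$ and the feature classes of the isolated set $\mathcal U_\circ$. Nodes in one part have the same feature and the same number of neighbors in every part. By induction on the layers, every message-passing network is constant on each part. Its accuracy is at most
$$\frac1n\sum_z\max_y|\{v\in\mathcal V_z:y_v=y\}|+\frac{|\mathcal U_\circ|}n\le\mathrm{acc}(S)+O(d^{-1/2}).\qquad∎$$

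### Proof for Thm. 3

We work on the event that Lemma 1 holds, $e_G(\mathcal V,\mathcal V)\le2$, and the empirical type frequencies satisfy $\hat P(t)=P(t)+o(1)$. This event does not depend on the attack. The rest of the proof is deterministic. Fix $G'$ with $c(G')\le b$, and put $\delta=\eta/5$.

**Removing hubs.** Let $D=\lceil2\bar H(2+b)/\delta\rceil$, and let $B$ be the set of nodes whose degree in $G'$ exceeds $Dd$. Then $|B|/n\le(2+b)/D$. Let $G^\circ$ be $G'$ without the edges meeting $B$. Every edit from $G$ to $G^\circ$ is either an edit of the attack or the deletion of a clean edge meeting $B$. Hence
$$c_\pm(G^\circ)\le c_\pm(G')+2e_G(B,\mathcal V)\le c_\pm(G')+\delta+2\rho.\tag{5}$$
One preliminary layer flags the nodes of $B$. Later layers keep this flag and use it to operate on $G^\circ$.

**The family.** Set
$$\kappa=\frac\delta{2J},\qquad\gamma=\frac\kappa{3D},\qquad g=\Big\lceil\frac{\sqrt{2J}}\gamma\Big\rceil .$$
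The state space $\mathcal Z$ consists of pairs of a feature and a vector in $\{0,\frac1g,\dots,1\}^J$. The initial state is $(x_v,0)$.

The family $\mathcal F$ contains all networks with at most $2/\gamma^2$ layers (3), thresholds in $\kappa\mathbb Z\cap[-D,D]$, and a final table from states to labels. Since $\gamma=\Theta(\eta^2)$ and $|\mathcal Z|=O(\eta^{-2J})$, the bounds on the depth and on $\log|\mathcal F|$ follow.

**Defect and potential.** Consider any assignment of states. For a cell $i=(t,z)$, let $\mathcal V_i$ be the set of nodes with that type and state. Put $\Gamma_{ij}=e_{G^\circ}(\mathcal V_i,\mathcal V_j)$. Let $\Gamma^{zz'}$ be the $J\times J$ block for states $z,z'$, and let $m^{zz'}$ be its total mass. Let $\hat\pi_z$ be the empirical type distribution among nodes in state $z$. Omitting unused states, define
$$\mathrm{def}=\sum_{z,z'}\big\|\Gamma^{zz'}\mathbf 1-m^{zz'}\hat\pi_z\big\|_1,\qquad \ell=\operatorname{avg}_v\big\|\mathbf e_{t_v}-\hat\pi_{z_v}\big\|_2^2\in[0,1],$$
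where $\mathbf e_t$ is the one-hot vector of $t$.

**A large defect gives a useful layer.** Suppose that $\mathrm{def}>\delta$. The rows belonging to some type $t$ contribute more than $\delta/J=2\kappa$. Let $w(z,z')$ be the sign of the $t$-th entry of $\Gamma^{zz'}\mathbf 1-m^{zz'}\hat\pi_z$. Put $\xi_v=\mathbf 1\{t_v=t\}-\hat\pi_{z_v}(t)$. For $T_v$ as in (3),
$$\operatorname{avg}_v\xi_vT_v=\sum_{z,z'}w(z,z')\big(\Gamma^{zz'}\mathbf 1-m^{zz'}\hat\pi_z\big)_t>2\kappa .$$
We also have $\operatorname{avg}\xi_v=0$, $|\xi_v|\le1$ and $|T_v|\le D$.

Round $T_v$ down to a multiple of $\kappa$. The average above remains larger than $\kappa$. The rounded value equals a constant plus $\kappa\sum_\tau\mathbf 1\{T_v\ge\tau\}$, where the sum runs over the at most $3D/\kappa$ allowed thresholds. So for some threshold, the bit $\beta_v=\mathbf 1\{T_v\ge\tau\}$ satisfies $\operatorname{avg}\xi_v\beta_v>\gamma$.

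The predictor $\hat\pi_{z_v}+\gamma\beta_v\mathbf e_t$ of $\mathbf e_{t_v}$ has mean squared error at most $\ell-2\gamma^2+\gamma^2$. The empirical conditional mean of $\mathbf e_{t_v}$ given $(z_v,\beta_v)$ does at least as well. Let $\varphi$ be this conditional mean rounded to the grid. By orthogonality, rounding adds at most $J/g^2\le\gamma^2/2$ to the error. The new state determines the value of $\varphi$, so the new potential is at most $\ell-\gamma^2/2$.

After at most $2/\gamma^2$ layers, we therefore reach states with $\mathrm{def}\le\delta$. Let $f\in\mathcal F$ compute these states and output the most frequent label in each state.

**A small defect gives a scheme.** Let $\hat P(t,z)=|\mathcal V_{(t,z)}|/n$, and define
$$P(t,z)=P(t)\hat P(t,z)/\hat P(t).$$
This law has the required type marginal, and $x$ is a function of $z$. Moreover, $P(t,z)=(1+o(1))\hat P(t,z)$ uniformly. Thus $\pi_z=P(\cdot\mid z)$ equals $\hat\pi_z+o(1)$. The total mass of $\Gamma$ is at most $2+b$, so the defect measured against $\pi_z$ is at most $\delta+o(1)$. By symmetry, the same is true for the columns.

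Apply Lemma 2 to each block, with targets $m^{zz'}\pi_z$ and $m^{zz'}\pi_{z'}$. Average the resulting full matrix with its transpose. This preserves the block marginals and does not increase the distance to $\Gamma$. We obtain a symmetric $\tilde\Gamma\ge0$ with $\|\tilde\Gamma-\Gamma\|_1\le2\delta+o(1)$. Its rows vanish at cells of probability zero.

Set $K(i,j)=\tilde\Gamma_{ij}/(P(i)P(j))$. Then
$$\mathbb E[K\mid t,z,z']=\frac{m^{zz'}\pi_z(t)}{P(t,z)P(z')}=\frac{m^{zz'}}{P(z)P(z')} .$$
So $S=(z,K)$ is a blinding scheme, and $f$ has accuracy $\mathrm{acc}(S)+o(1)$.

**Cost of the scheme.** Lemma 1, applied to each pair of cells, gives
$$\begin{aligned}c_\pm(S)&=\sum_{i,j}\Big(\varsigma_{ij}\big(\tilde\Gamma_{ij}-P(i)P(j)H_{ij}\big)\Big)_\pm\\&\le\sum_{i,j}\Big(\varsigma_{ij}\big(\Gamma_{ij}-e_G(\mathcal V_i,\mathcal V_j)\big)\Big)_\pm+2\delta+J^2|\mathcal Z|^2\rho+o(1).\end{aligned}$$
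The last sum is at most $c_\pm(G^\circ)$, because a net change between two cells needs at least that many edits of the corresponding kind. Choose $d_0=O(\eta^{-8J-2})$ so that $(2+J^2|\mathcal Z|^2)\rho\le\delta$. Together with (5), this gives $c_\pm(S)\le c_\pm(G')+4\delta+o(1)\le c_\pm(G')+\eta$. ∎

### Proof for Thm. 1

By continuity from the left, there is a scheme with $c(S)<\varepsilon$ and $\mathrm{acc}(S)\le R(\varepsilon)+\delta/2$. Theorem 2 gives the upper bounds.

By Theorem 3, every attack of cost at most $\varepsilon$ leaves some $f\in\mathcal F$ with accuracy at least $R(\varepsilon+2\eta)-\eta$. For small $\eta$ this is at least $R(\varepsilon)-\delta$. The network $f$ is a message-passing network and is also $O(\eta^{-4})$-local. This gives both lower bounds. ∎

### Proof for Thm. 4

**The collapsing scheme.** Take $z=x$ and
$$K=1+\theta yy'+\frac{4\theta s}{1-s}\,yy'\,\mathbf 1\{x\ne y,\ x'\ne y'\}.$$
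The condition $K\ge0$ is equivalent to $s\le(1-\theta)/(1+3\theta)$.

If $y=x$, then $\mathbb E[K\mid y,x,x']=1+\theta sxx'$. If $y=-x$, it equals
$$1-\theta sxx'+\frac{4\theta s}{1-s}\cdot\frac{1-s}2\,xx'=1+\theta sxx'.$$
So (1) holds. Clearly $c_-=0$ and $c_+=\frac{4\theta s}{1-s}\big(\frac{1-s}2\big)^2=\varepsilon_*$. This proves part 1.

**An identity for all schemes.** Take any scheme. Put $m=\mathbb E[y\mid z]$, $a=|m|$ and $\bar a=\mathbb Ea$. Let $\sigma=\operatorname{sign}m$, with $\sigma=1$ if $m=0$. Then $\mathrm{acc}(S)=(1+\bar a)/2$ and $\bar a\ge\mathbb E[mx]=s$. Write
$$u=\frac{y-m}{1+a}=y\lambda,\qquad\lambda=\begin{cases}\frac{1-a}{1+a}&\text{if }y=\sigma,\\[2pt] 1&\text{otherwise.}\end{cases}$$

Let $\omega=\omega(z,z')$ be any function. Since $\mathbb E[u\mid z]=0$, condition (1) gives $\mathbb E[Ku\sigma'\omega]=0$. Since $\mathbb E[yu\mid z]=1-a$, we also have $\mathbb E[Hu\sigma'\omega]=\theta\,\mathbb E[\omega(1-a)a']$. Subtract these equations and add the version with the two nodes exchanged. With $\Delta=yy'(K-H)$, this yields
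$$\mathbb E[\Delta\chi]=2\theta\,\mathbb E[\omega(1-a)a'],\qquad\chi=-\omega(z,z')\lambda\,y'\sigma'-\omega(z',z)\lambda'\,y\sigma.\tag{6}$$
Recall that $c_\pm=\mathbb E\Delta_\pm$. We use two choices of $\omega$.

① *Total cost.* Let $\omega$ be $1$, $\frac12$ or $0$ according as $a<a'$, $a=a'$ or $a>a'$. Then $|\chi|\le1$, so
$$c\ge\theta\,\mathbb E[\max(a,a')-aa']=\theta\bar a(1-\bar a)+\tfrac\theta2\mathbb E|a-a'|.$$
Put $\zeta=c-\theta\bar a(1-\bar a)$. By Jensen's inequality and $\bar a\ge s$,
$$\zeta\ge\tfrac\theta2\mathbb E|a-\bar a|=\theta\,\mathbb E(\bar a-a)_+\ge\tfrac{\theta s}2\Pr(a<s/2).\tag{7}$$

② *Heterophilous cost.* Let $\omega=\frac12\mathbf 1\{a\ge s/2\}$. Then $\chi\le1$. If $y\ne\sigma$ or $y'\ne\sigma'$, then $\chi\ge-\frac12$. Otherwise, each term of $\chi$ is at least $-\frac12(1-\frac s2)$. In all cases $\chi\ge-(1-\frac s2)$. By (6) and (7),
$$c-\tfrac s2c_-\ge\theta\bar a\,\mathbb E\big[(1-a)\mathbf 1\{a\ge s/2\}\big]\ge\theta\bar a(1-\bar a)-\frac{2\zeta}s .$$
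Hence $\frac s2c_-\le\zeta+2\zeta/s\le3\zeta/s$, that is, $c_-\le6\zeta/s^2$.

**The threshold.** If $\mathrm{acc}(S)\le1-s/2$, then $\bar a\in[s,1-s]$ and so $\zeta\le c-\varepsilon_*$. Therefore
$$c_+(S)+(1-s^2/6)\,c_-(S)\ge\varepsilon_*.\tag{8}$$
This inequality and part 1 prove the claims about $R$.

Part 2 is immediate for attacks of cost above $1$. For the others, apply Theorem 3 with $b=1$ and $\eta=\min(\delta,1)/3$, and use (8) for the resulting scheme.

**A fixed network.** Write $\langle y,r\rangle=\frac1n\sum_vy_vr_v$ and $\bar r=\frac1n\sum_vr_v$. For every attack of cost at most $\varepsilon$ and all $r,\tilde r\in[-1,1]^n$,
$$\Big|\frac{\tilde r^\top A'r}{nd}-\bar{\tilde r}\,\bar r-\theta\langle y,\tilde r\rangle\langle y,r\rangle\Big|\le\varepsilon':=\varepsilon+4\rho.\tag{9}$$
Indeed, the edits contribute at most $\varepsilon$. The remaining bilinear form is largest at sign vectors, where it splits into four terms bounded by Lemma 1. The assumption on $d$ ensures that $\varepsilon'<\varepsilon_*$.

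Choose $s_0\in(0,s)$ with $\theta s_0(1-s_0)>\varepsilon'$, and put $s_{k+1}=1-\varepsilon'/(\theta s_k)$. This sequence increases to the larger root of $\theta a(1-a)=\varepsilon'$, which exceeds $1-s$. Starting from $r^{(0)}=x$, use the layers
$$r^{(k+1)}_v=\operatorname{clip}_{[-1,1]}\bigg(\frac{\frac1d\sum_{u\in N(v)}r_u^{(k)}-\bar r^{(k)}}{\theta s_k}\bigg).$$

W.h.p. $\langle y,r^{(0)}\rangle\ge s_0$. By (9), the numerator equals $\theta y_v\langle y,r^{(k)}\rangle+E_v$ with $\operatorname{avg}|E_v|\le\varepsilon'$. If $\langle y,r^{(k)}\rangle\ge s_k$, then $y_vr_v^{(k+1)}\ge1-|E_v|/(\theta s_k)$. Averaging gives $\langle y,r^{(k+1)}\rangle\ge s_{k+1}$.

Stop at the first $k$ with $s_k\ge1-s$, and output $+1$ with probability $(1+r_v^{(k)})/2$. The expected accuracy is at least $1-s/2$. This proves part 3. ∎

**Discussion of (4).** By (9), the objective maximized by $\hat\sigma$ is within $\varepsilon'$ of $\theta\langle y,\sigma\rangle^2$ for every $\sigma$. Comparing $\hat\sigma$ with $y$ gives $\theta\langle y,\hat\sigma\rangle^2\ge\theta-2\varepsilon'$.

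### Proof for Thm. 5

Denote the labels by $\pm$. For a pair $(z,z')$, put $p=P(+\mid z)$, $p'=P(+\mid z')$ and
$$Q_{yy'}=P(y\mid z)\,P(y'\mid z')\,K .$$
Condition (1) says that $Q$ has row sums $k\cdot(p,1-p)$ and column sums $k\cdot(p',1-p')$.

**Weak features.** Take $z=x$. For $p\ge p'$, set
$$Q=2h\max(p,1-p')\begin{pmatrix}p'&p-p'\\0&1-p\end{pmatrix},$$
and use the transpose for the reversed pair. The marginals are as required. We have $Q_{++}\ge2hpp'$, $Q_{--}\ge2h(1-p)(1-p')$ and $Q_{-+}=0$.

It remains to check that $Q_{+-}\le2(1-h)p(1-p')$. This is equivalent to $h(p-p')\le(1-h)\min(p,1-p')$, that is, to
$$(2h-1)p\le hp'\qquad\text{and}\qquad(2h-1)(1-p')\le h(1-p).$$
Both hold when $\Lambda\le h/(2h-1)$. So $c_-=0$, and Theorem 2 gives part 1.

**Strong features.** Take any scheme and a pair with $p\ge p'$. The marginals give $Q_{+-}\ge k(p-p')$ and $Q_{++}\le kp'$. Hence $(p-p')Q_{++}\le p'Q_{+-}$. Since $p-p'$ and $p'$ lie in $[0,1]$, the heterophilous cost conditional on $(z,z')$ is at least
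$$(p-p')\big(2hpp'-Q_{++}\big)+p'\big(Q_{+-}-2(1-h)p(1-p')\big)\ge F(p,p'),$$
where
$$F(p,p')=2pp'\big[(2h-1)(1-p')-h(1-p)\big].$$
For $p<p'$ we have $F(p,p')\le0$. Therefore $c_-\ge\mathbb E\,F(p,p')_+$. Exchanging the labels also gives $c_-\ge\mathbb E\,F(1-p,1-p')_+$.

We claim that $c_-\to0$ forces $\mathrm{acc}\to1$ along any sequence of schemes. By compactness, we may assume that the joint law of $(x,p)$ converges. Let $\Sigma$ be the support of the limiting law of $p$, with least element $p_0$ and greatest element $p_1\ge\frac12$. By continuity,
$$F(p,p')\le0\quad\text{and}\quad F(1-p,1-p')\le0\qquad\text{for all }p,p'\in\Sigma .$$
Since $\mathbb E[p\mid x]=P(+\mid x)$, the interval $[p_0,p_1]$ contains every $P(+\mid x)$.

Without loss of generality, the label $-$ witnesses $\Lambda>h/(2h-1)$. Then $(2h-1)(1-p_0)>h(1-p_1)$, so $F(p_1,p_0)\le0$ forces $p_0=0$. For every $p\in\Sigma$ we now have
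$$0\ge F(1,1-p)=2(2h-1)p(1-p).$$
Thus $\Sigma\subseteq\{0,1\}$, and $\mathrm{acc}=\mathbb E\max(p,1-p)\to1$, as claimed.

Choose $\eta\in(0,1)$ with $\eta\le\delta/2$ such that $c_-(S)\le\eta$ implies $\mathrm{acc}(S)\ge1-\delta/2$. Theorem 3 with this $\eta$ gives part 2. ∎

### Proof for Thm. 6

Put $\lambda=(h'-1/q)/(h-1/q)$. The connection matrices for $h$ and $h'$ satisfy $H'=1+\lambda(H-1)$.

Let $(z,K)$ be a scheme for $H$ with cost $c$, and set $K^\circ=1+\lambda(K-1)$. This kernel is symmetric, satisfies (1), and has $\mathbb E|K^\circ-H'|=|\lambda|c$. It may have negative entries. Let $\nu=\mathbb E(K^\circ)_-$. Since $H'\ge0$,
$$\nu\le|\lambda|c,\qquad\mathbb E|(K^\circ)_+-H'|=|\lambda|c-\nu .$$

Form $\Gamma_{ij}=P(i)P(j)\,(K^\circ(i,j))_+$. Before taking positive parts, each block $(z,z')$ had marginals proportional to $P(\cdot\mid z)$ and $P(\cdot\mid z')$. Suppose that taking positive parts adds mass $\nu^{zz'}$ to this block. Each marginal is then within $2\nu^{zz'}$ of the new total mass times the corresponding posterior.

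Apply Lemma 2 to every block and symmetrize, as in the proof of Theorem 3. This changes $\Gamma$ by at most $4\nu$ and yields a blinding scheme for $H'$ with the same $z$. Its accuracy is unchanged, and its cost is at most $|\lambda|c+3\nu\le4|\lambda|c$. ∎
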